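# Pareto-improving toll and subsidy scheme with unobserved values of time on networks with divisible links

Claude

*Autonomous unpublished manuscript*

This paper asks whether efficient road pricing can finance itself and leave nobody worse off when the planner cannot observe a traveler's value of time (VOT). Demand is fixed, and untolled route choice depends on time only. We show that the answer is yes if each link's capacity can be divided, without loss and in freely chosen shares, into two lanes, one of which keeps the no-toll travel time. On every single-origin or single-destination network, and for all VOT distributions with finite mean, some anonymous toll and subsidy scheme on these lanes is Pareto-improving, revenue-neutral and at least as efficient as the system optimum of the undivided network. On a general network the same holds with refunds that depend only on the origin-destination pair. If lanes have a fixed minimum share, or if there are two origins and no refunds, widely dispersed VOTs can force an arbitrarily large loss. For polynomial travel times and bounded VOT ratios, we find the exact worst-case burden on the lowest-VOT travelers when links stay undivided, and show that a minimum share $\beta$ costs only an $O(\beta\log(1/\beta))$ fraction of the no-toll cost. A numerical example and a finite-class version with income effects are also given.

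**Keywords:** *toll and subsidy; Pareto-improving; revenue-neutral; value of time; managed lanes; system-optimal.*

## 1. Introduction

Since Pigou (1920) it has been understood that tolls can remove the inefficiency of selfish route choice. This remains true for anonymous link tolls when travelers differ in their VOT (Yang and Huang, 2004). The difficulty is that tolls create losers. The revenue is large enough to compensate them, but the planner has to know who they are.

For identical travelers with a common origin or destination, Xiao and Zhang (2014) removed this difficulty. They showed that a link-based Toll and Subsidy Scheme (TSS) can be system-optimal (SO), Pareto-improving (PI) and revenue-neutral at once. They left multi-class travelers as an open direction. In that case two people on the same route can need very different compensation, and nothing observable separates them.

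Work on heterogeneous travelers has taken three main approaches. The first lets refunds depend on the traveler's class. Guo and Yang (2010) showed that any toll which lowers the system cost can then be made PI, and Jalota et al. (2021) added guarantees on wealth inequality, leaving incomplete information to future work. For class-anonymous refunds, Guo and Yang gave only a sufficient condition. Papadopoulos et al. (2019) instead elicit the VOT, with guarantees that hold on average.

The second approach restricts the network. With one origin-destination (OD) pair, the flow minimizing total time can be made PI and revenue-neutral (Eliasson, 2001; Li et al., 2020). With two modes, existence depends on the VOT distribution (Liu et al., 2009; Nie and Liu, 2010).

The third approach adds an instrument, such as rationing (Daganzo, 1995) or the pricing of part of a road. Verhoef and Small (2004) found that differentiated roads can hurt travelers with intermediate VOT most. Hall (2018) obtained Pareto improvements on a single highway where queues reduce throughput. Li et al. (2026) showed that priority lanes can induce the optimum for identical travelers with linear delays. To our knowledge, no earlier result guarantees first-best efficiency, no losers and a balanced budget on networks with many OD pairs and unobserved VOT.

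This leaves several questions. Can the three goals be met together? What must the planner be able to do? And how much is lost if the planner cannot do it?

Our main answer is that one extra lane per link is enough, provided that demand is fixed and capacity can be divided freely and without loss. The extra lane runs at exactly the no-toll travel time. Each vehicle pays for the road space it occupies and is credited with the value of the space that an average traveler of its OD pair occupied before pricing. Everyone can therefore afford the old trip. The credit does not depend on VOT, because untolled route choice does not.

The principle that a consumer can afford his endowment is classical (Arrow and Debreu, 1954). Related ideas underlie rebated priority service (Chao and Wilson, 1987) and tradable credits and permits (Yang and Wang, 2011; Akamatsu and Wada, 2017). On an undivided congested link the principle fails, since the old speed is no longer for sale. The contribution here is that a single lane restores it at no cost in efficiency or revenue, together with bounds on what happens without that lane.

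Section 3 proves the result on a general network with OD refunds. Section 4 removes the refunds on single-origin networks, using the node potentials of Xiao and Zhang, and shows that this can fail with two origins. Section 5 treats undivided links and lanes with a minimum share. Section 6 allows income effects.

## 2. Definitions

Let $G=(N,A)$ be a finite directed network, with parallel links allowed, and let $W$ be a set of OD pairs, each joined by a path. Pair $w$ has fixed demand $d_w>0$, and $D=\sum_w d_w$. Its VOTs are described by a measure $\nu_w$ on $(0,\infty)$ with mass $d_w$ and finite mean. A traveler with VOT $v$ who spends time $T$ and pays $m$ has disutility $vT+m$. The planner knows $\nu_w$, but not the VOT of any individual.

Each travel time function $t_a$ is nonnegative, convex and continuously differentiable. It is either constant or strictly increasing, and in the second case we call the link *congestible*.

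In a no-toll equilibrium (NTE) everyone takes a fastest path. We fix one NTE, with link flows $\bar x_a$, OD-specific link flows $\bar x_a^w$, link times $\bar t_a$ and OD times $\bar T_w$. Its system cost is $\bar C=\sum_w\bar T_w\int v\,d\nu_w$.

A congestible link may be divided into finitely many *lanes* $j$, with capacity shares $b_{aj}>0$ that sum to one. A lane with flow $y_{aj}$ has

$$\text{load } z_{aj}=y_{aj}/b_{aj},\qquad \text{travel time } t_a(z_{aj}). \tag{1}$$

For a BPR function, this means multiplying the capacity by $b_{aj}$. A share may represent road width or the green time given to a separate queue. Division creates no capacity, since equal loads reproduce the undivided link. A constant link has one lane.

A *route* $R$ is a simple path with a choice of lane on each link, and $T(R)$ is its time. A *plan* is a division of the links together with an assignment, that is, measurable fractions $\varphi_{wR}(v)\ge0$ with $\sum_R\varphi_{wR}(v)=1$. Let $V_{aj}$ be the total VOT of the users of a lane. The system cost is

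$$C=\sum_{a,j}V_{aj}\,t_a(z_{aj}). \tag{2}$$

Let $C_L$ be the infimum of $C$ over plans with at most $L$ lanes per link. Thus $C_1$ is the usual multi-class SO cost, which is the best that a fully informed planner can achieve on the undivided network.

A *scheme* consists of a division, lane charges $\rho_{aj}$ of either sign, and OD refunds $r_w$. A scheme without refunds is a *TSS*. It is anonymous: its charges depend only on the lane used. In an *equilibrium*, almost every traveler attains

$$\mu_w(v)=\min_R\{vT(R)+\rho(R)\}-r_w .$$

The equilibrium is *PI* if $\mu_w(v)\le v\bar T_w$ for almost every traveler. It is *revenue-neutral* if $\sum\rho_{aj}y_{aj}=\sum d_wr_w$.

The following standard argument allows us to check these properties at one equilibrium.

**Lemma 1.** *If a scheme charges nothing on constant links, all its equilibria have the same disutilities, revenue and system cost.*

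**Proof.** Take two equilibria, and mark the second with a star. Suppose a traveler of type $(w,v)$ uses $R$ in the first and $R^*$ in the second. Adding the two optimality inequalities cancels the charges. Dividing by $v$ gives $(T-T^*)(R)\le(T-T^*)(R^*)$. Integrating with weights $\varphi_{wR}\varphi^*_{wR^*}\,d\nu_w$ yields

$$\sum_{a,j}\big(t_a(z_{aj})-t_a(z^*_{aj})\big)(y_{aj}-y^*_{aj})\le0 .$$

Every term is nonnegative, so the flows agree on all congestible lanes. Hence times, disutilities and revenue agree. The system cost is total disutility minus net revenue. □

## 3. The status-quo lane on a general network

### 3.1 The design problem

On a congestible link with $\bar x_a>0$, a *status-quo lane* is a lane whose load is held at $\bar x_a$. Its travel time is $\bar t_a$, and its share is proportional to its flow. A lane with unrestricted load is called *managed*.

For $L\ge1$, let $\mathcal P_L$ be the set of plans in which each link has at most $L$ managed lanes and at most one status-quo lane, labeled $j=0$. We minimize $C$ over $\mathcal P_L$. This problem has no equity or budget constraint, and its value is at most $C_L$.

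**Lemma 2.** *The minimum is attained by a plan in which every congestible link is either unused and undivided, or has at least one managed lane and positive flow on all its lanes.*

**Proof.** Label the possible lanes $0,\dots,L$ and allow zero shares. Require $y_{a0}=\bar x_ab_{a0}$, with $b_{a0}=0$ if $\bar x_a=0$.

The assignments form a weak\*-compact subset of a finite product of spaces $L^\infty(\nu_w)$. Since $1$ and $v$ are integrable, $(y,V)$ depends continuously on the assignment. The feasible vectors $(b,y,V)$ therefore form a compact set.

Give a congestible lane cost $0$ when $y=0$, and cost $+\infty$ when $y>0=b$. Its cost is then lower semicontinuous, because $y>0$ implies $V>0$ and $t_a(z)\to\infty$ as $z\to\infty$. The NTE has finite cost, so a minimizer exists.

Consider a used congestible link. If only its status-quo lane has flow, relabel that lane as managed and give it the whole link. This does not raise the cost. Now some managed lane has flow. If an empty lane had a positive share, moving that share to this managed lane would strictly lower the cost, which is impossible. Finally, an unused link can be made a single lane. □

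### 3.2 The price of road space

Fix such a plan. On each used congestible link choose a managed lane, label it $1$, and set

$$q_a=\frac{V_{a1}\,z_{a1}\,t_a'(z_{a1})}{b_{a1}},\qquad \tau_{aj}=\frac{q_a}{z_{aj}}. \tag{3}$$

On all other links set $q_a=0$ and charge no toll. One unit of flow in lane $j$ occupies a share $1/z_{aj}$, so $q_a$ is the price of the whole link's capacity. The tolls $\tau$ raise

$$\sum_{a,j}\tau_{aj}y_{aj}=\sum_aq_a\sum_jb_{aj}=\sum_aq_a. \tag{4}$$

An *extended route* may also use the status-quo lane of any used congestible link with $\bar x_a>0$, even if the plan has not opened that lane. The lane then counts with load $\bar x_a$, time $\bar t_a$ and toll $q_a/\bar x_a$.

**Lemma 3.** *Almost every traveler's route minimizes $vT+\tau$ among all extended routes of the same OD pair.*

**Proof.** Suppose not. There are finitely many routes, so a group of positive mass on one route $R$ strictly prefers one extended route $R'$. If $\hat v$ is the group's mean VOT, then

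$$\hat v\,[T(R')-T(R)]+\tau(R')-\tau(R)<0. \tag{5}$$

Move a uniform sample of the group, of mass $\varepsilon$, from $R$ to $R'$. Each lane flow changes by $\varepsilon\delta_{aj}$, where $\delta_{aj}\in\{-1,0,1\}$, and $V_{aj}$ changes by $\varepsilon\hat v\delta_{aj}$.

On a used congestible link, change the share of each lane $j\neq1$ by $\varepsilon\delta_{aj}/z_{aj}$, which preserves its load. Give lane $1$ the remaining share. For small $\varepsilon$ the new plan lies in $\mathcal P_L$, and

$$z_{a1}(\varepsilon)=\frac{y_{a1}+\varepsilon\delta_{a1}}{b_{a1}-\varepsilon\sum_{j\ne1}\delta_{aj}/z_{aj}},\qquad z_{a1}'(0)=\frac{z_{a1}}{b_{a1}}\sum_j\frac{\delta_{aj}}{z_{aj}} .$$

A change of load on an unused or constant link has no first-order effect on the cost. Hence

$$C'(0)=\hat v\,[T(R')-T(R)]+\sum_{a\text{ used, congestible}}q_a\sum_j\frac{\delta_{aj}}{z_{aj}} .$$

This is the left side of (5), contradicting minimality. □

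### 3.3 The refunds

Define the per-capita endowment of pair $w$ in link $a$ by

$$\omega_{wa}=\begin{cases}\bar x_a^w/(d_w\bar x_a),&\bar x_a>0,\\ 1/D,&\bar x_a=0.\end{cases} \tag{6}$$

**Lemma 4.** *Let $Q_a$ be real numbers, with $Q_a\ge0$ whenever $\bar x_a=0$, and put $r_w=\sum_aQ_a\omega_{wa}$. Then $\sum_wd_wr_w=\sum_aQ_a$. Moreover, each pair $w$ has a path $P_w$, used in the NTE, such that*

$$\sum_{a\in P_w}Q_a/\bar x_a\le r_w. \tag{7}$$

**Proof.** The first claim follows from $\sum_wd_w\omega_{wa}=1$. For the second, average the left side of (7) over the NTE paths of $w$, weighted by their flows. The average is $\sum_{a:\bar x_a>0}Q_a\omega_{wa}\le r_w$, and some used path is at or below it. □

Now charge the tolls (3) and pay the refunds of Lemma 4 with $Q=q$. By Lemma 3 the plan is an equilibrium. By (4) it is revenue-neutral.

To see that it is PI, follow $P_w$, taking the status-quo lane on every used congestible link and the single lane on every other link. This extended route has time at most $\bar T_w$. By (7), its toll is at most $r_w$. Lemma 3 gives $\mu_w(v)\le v\bar T_w$. Lemma 1 extends these conclusions to every equilibrium, and we have proved the following.

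**Theorem 1.** *Consider any network with fixed demands, links divisible as in (1), and VOT distributions with finite mean. For every $L\ge1$ there is a scheme with at most $L+1$ lanes per link, nonnegative tolls and nonnegative OD refunds, which has an equilibrium, and in which every equilibrium*

*i) is Pareto-improving;*

*ii) is revenue-neutral;*

*iii) has system cost at most $C_L$.*

*In particular, two lanes per link suffice to match or improve on the system optimum $C_1$.*

The link flows need not equal those of the undivided optimum, and we do not claim that the cost equals $C_{L+1}$. The theorem says that one more lane makes up for both the planner's ignorance of individual VOTs and the requirement that nobody lose.

## 4. The case of a single-origin network

### 4.1 Removing the refunds

The *OD graph* is the undirected multigraph on $N$ with one edge for each OD pair. With a single origin or a single destination it is a star, and so a forest.

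**Lemma 5.** *If the OD graph is a forest, every scheme can be replaced by a TSS with the same lanes, the same net payment on every route, and the same total charge around every directed cycle.*

**Proof.** Working outward from a root of each tree, choose node potentials with $\pi_{\mathrm{dest}(w)}-\pi_{\mathrm{orig}(w)}=r_w$ for all $w$. Add $\pi_i-\pi_k$ to the charge of every lane of each link $(i,k)$. The additions sum to $-r_w$ along a route of $w$, and to zero around a cycle. □

The replacement leaves the equilibria unchanged. Applying it to Theorem 1 gives the main result.

**Theorem 2.** *Consider a single-origin or single-destination network, or more generally one whose OD graph is a forest, with fixed demands and links divisible as in (1). For all VOT distributions with finite mean, there is an anonymous TSS with at most two lanes per link which has an equilibrium, and whose equilibria are all Pareto-improving, revenue-neutral and of system cost at most $C_1$. No directed cycle has a negative total charge.*

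The last property means that nobody can earn money by driving in circles. With identical travelers, strict convexity of $z\,t_a(z)$ makes all optimal loads on a congestible link equal. No division is then needed, and we recover the existence result of Xiao and Zhang (2014).

### 4.2 A numerical example

The *three-node network* has a congestible road $(1,2)$, a connector $(2,3)$ with zero time, and a bypass $(1,3)$ with constant time $\ell$. Here we take $t_{12}(x)=x$ and $\ell=20$.

Pair $(1,2)$ has 4 units of demand with VOT 4 and 1 unit with VOT 1. Pair $(1,3)$ has 5 units with VOT 1. In the NTE everyone takes the road, the time is 10, and $\bar C=220$. If $y$ units of pair $(1,3)$ use the undivided road, the cost is $185+2y+y^2$. Thus $C_1=185$.

Without division, no PI scheme that avoids a deficit achieves any of this gain. Suppose $\delta$ units move to the bypass. Each needs a subsidy of at least 10. Each remaining user can be charged at most $\delta$, since the high-VOT users share their OD pair and route with users of VOT 1. The revenue is at most $(10-\delta)\delta-10\delta=-\delta^2$.

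Table 1 shows a scheme of the form constructed above. It has $q_{12}=100$ and $\pi_2-\pi_1=\pi_3-\pi_1=10$.

**Table 1. A two-lane TSS**

| Option | Share | Flow | Time | Charge | Disutility, VOT 1 | Disutility, VOT 4 |
|---|---|---|---|---|---|---|
| Managed lane | 0.8 | 4 | 5 | 10 | 15 | **30** |
| Status-quo lane | 0.2 | 2 | 10 | 0 | **10** | 40 |
| Bypass | – | 4 | 20 | −10 | **10** | – |

The revenue is zero, nobody is worse off, and the system cost is $180<C_1$.

### 4.3 A second origin

The forest assumption cannot simply be omitted, however many lanes are allowed.

**Proposition 1.** *For every $\Lambda$ there is an instance with affine travel times, two origins and three OD pairs in which every PI equilibrium of a TSS with nonnegative revenue costs more than $\Lambda C_1$.*

**Proof.** Join node 1 to node 2 by a road with time $x$ and by a bypass with time 2. Add links $(2,3)$ and $(1,3)$, each with constant time 1. Let $0<\varepsilon<1$ and $M=1+(4+1/\varepsilon)/\varepsilon$. The demands are as follows.

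- Pair $(1,2)$ has mass $1-\varepsilon$ with VOT 1 and mass $\varepsilon$ with VOT $\varepsilon^{-2}$.
- Pair $(2,3)$ has mass 1 with VOT 1.
- Pair $(1,3)$ has mass $M$ with VOT $1/M$.

All NTE times equal 1. Sending the VOT-1 users of pair $(1,2)$ to the bypass shows that $C_1\le5$.

In a PI equilibrium, the charge on $(2,3)$ is at most zero. Suppose VOT-1 users of pair $(1,2)$ take a lane with time $T$. Its charge is at most $1-T$. Travelers of pair $(1,3)$ could take this lane and then $(2,3)$. Their disutility, and hence their payment, is therefore at most $(T+1)/M+1-T$.

All other travelers together pay at most their NTE disutility, which is below $2+1/\varepsilon$. Nonnegative revenue gives $(M-1)(T-1)\le4+1/\varepsilon$, that is, $T\le1+\varepsilon$. So the VOT-1 users of pair $(1,2)$ are all on road lanes with load at most $1+\varepsilon$.

Let $b$ be the total share of road lanes with load below $1/4$. Then $1-\varepsilon\le b/4+(1-b)(1+\varepsilon)$, so $b\le8\varepsilon/3$. These lanes carry at most $2\varepsilon/3$. A mass of at least $\varepsilon/3$ of high-VOT users therefore spends time at least $1/4$, and $C\ge1/(12\varepsilon)$. Let $\varepsilon\to0$. □

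## 5. The case of limited divisibility

In Sections 5.1 and 5.2, the travel times are polynomials with nonnegative coefficients and degree at most $p\ge1$. All VOTs lie in $[v_-,v_+]$, with $v_->0$ and $\gamma=v_+/v_-$. For $\sigma>0$, define

$$K_p(\sigma)=\sigma^{-p}\Big(\frac{1+p\sigma}{p+1}\Big)^{p+1}. \tag{8}$$

Its logarithmic derivative is $p(\sigma-1)/(\sigma(1+p\sigma))$. So $K_p$ decreases to the value 1 at $\sigma=1$ and increases afterwards. Put

$$\lambda(v)=\max\{K_p(v_+/v),\,K_p(v_-/v)\}.$$

### 5.1 Undivided links

**Lemma 6.** *Consider a lane with share $b$, load $z$ and total VOT $V$, on a link with $\bar x_a>0$. Let $\tau=Vt_a'(z)/b$ be its marginal-cost toll, and let $q=\tau z$. For all $v\in[v_-,v_+]$,*

$$v\,t_a(z)+\tau\le\lambda(v)\,v\,\bar t_a+q/\bar x_a. \tag{9}$$

**Proof.** If the lane is empty, then $\tau=q=0$ and the claim is clear. Otherwise let $\sigma=V/(vbz)$, which lies in $[v_-/v,\,v_+/v]$. Then

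$$v\,t_a(z)+\tau-q/\bar x_a=v\,[\,t_a(z)+\sigma z\,t_a'(z)(1-z/\bar x_a)\,].$$

Put $u=z/\bar x_a$. A monomial of degree $i$ contributes to the bracket its value at $\bar x_a$, multiplied by $(1+i\sigma)u^i-i\sigma u^{i+1}$.

For $i=0$ this factor is $1=K_0(\sigma)$. For $i\ge1$ it is largest at $u=(1+i\sigma)/((i+1)\sigma)$, where it equals

$$K_i(\sigma)=\sigma\Big(1+\frac{1/\sigma-1}{i+1}\Big)^{i+1}.$$

This is nondecreasing in $i$, because $1/\sigma-1>-1$. The bracket is thus at most $K_p(\sigma)\bar t_a\le\lambda(v)\bar t_a$. □

Take an undivided SO plan. The proofs of Lemmas 2 and 3, without status-quo lanes, show that one exists and that it is an equilibrium under the marginal-cost tolls. Pay the refunds of Lemma 4 with $Q=q$. The scheme is revenue-neutral, and summing (9) along $P_w$ gives $\mu_w(v)\le\lambda(v)\,v\bar T_w$.

For the lowest VOT, the factor is $\lambda(v_-)=K_p(\gamma)$. We now show that it cannot be improved. Let $v_-=1<\gamma$ and $u=(1+p\gamma)/((p+1)\gamma)<1$. Use the three-node network with $t_{12}(x)=x^p$.

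Pair $(1,2)$ has mass $u-\varepsilon$ with VOT $\gamma$ and mass $\varepsilon$ with VOT 1. Call its total VOT $V$. Pair $(1,3)$ has mass $1-u$ with VOT 1. Set $\ell=u^p+pVu^{p-1}$. As $\varepsilon\to0$,

$$\ell\to(1+p\gamma)u^p=(p+1)K_p(\gamma)>1 .$$

For small $\varepsilon$, therefore, everyone takes the road in the NTE, with time 1.

If $y$ units of pair $(1,3)$ take the road, the cost is $(V+y)(u+y)^p+\ell(1-u-y)$. This is strictly convex with zero derivative at $y=0$, so $y=0$ is the unique optimum.

Suppose a revenue-neutral scheme induces this optimum and gives VOT-1 travelers a disutility of at most $\lambda$. All users of pair $(1,2)$ make the same net payment, which is at most $\lambda-u^p$. Those of pair $(1,3)$ pay at most $\lambda-\ell$. Hence

$$\lambda\ \ge\ u^{p+1}+(1-u)\ell\ \longrightarrow\ (1+p\gamma)u^p-p\gamma u^{p+1}=K_p(\gamma).$$

Finally, $K_1(\sigma)=K_1(1/\sigma)$, so for $p=1$ we have $\lambda(v)\le K_1(\gamma)$ for every $v$. We summarize these bounds.

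**Theorem 3.** *Suppose links are undivided, travel times are polynomials of degree at most $p$ with nonnegative coefficients, and VOTs lie in $[v_-,v_+]$.*

*i) Some SO, revenue-neutral scheme has $\mu_w(v)\le\lambda(v)\,v\bar T_w$ for all travelers. If the OD graph is a forest, it can be taken to be a TSS.*

*ii) For travelers with VOT $v_-$, the factor $K_p(\gamma)$ is the best possible worst-case guarantee, even with a single origin.*

*iii) For affine travel times, the best factor that can be guaranteed to all travelers is exactly $(1+\gamma)^2/(4\gamma)$.*

The last expression is the classical Kantorovich constant. It equals $9/8$ when VOTs differ by a factor of two.

### 5.2 Lanes with a minimum share

Theorem 1 may use very narrow lanes. We now require every share to be at least $\beta\in(0,1/2)$, while keeping Pareto improvement and revenue neutrality exact.

Let $A'$ be the set of congestible links with $\bar x_a>0$. Let $\mathcal Q$ consist of the plans in which each $a\in A'$ has a managed lane of share $b_a\in[\beta,1-\beta]$ and a status-quo lane of share $1-b_a$. All other links are undivided. Define

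$$\kappa=\max\{K_p(\gamma),K_p(1/\gamma)\}-1,\qquad c_a=v_+\bar x_a\bar t_a,\qquad c=\sum_{a\in A}c_a .$$

Then $\bar C\le c\le\gamma\bar C$. For a plan in $\mathcal Q$, let $g=\bar C-C$ be its gain, and let $B=\sum_{a\in A'}c_ab_a\le c$. Write $g^*=\bar C-C_1$. We need two observations.

First, let $\alpha\in[\beta,1-\beta]$. Send a fraction $\alpha$ of each type along the NTE paths, in proportion to their flows, using status-quo lanes. Send the rest as in the undivided optimum, using managed lanes. The first group meets NTE loads, and the second meets at most SO loads on congestible links. This plan lies in $\mathcal Q$, with $b_a=1-\alpha$ and

$$g\ge(1-\alpha)g^*. \tag{10}$$

Second, every route of $w$ has $\bar t$-length at least $\bar T_w$, so $g\le\sum V_{aj}(\bar t_a-t_a(z_{aj}))$. A term can be positive only on a managed lane of a link in $A'$ with load below $\bar x_a$. There $V_{aj}\le v_+b_a\bar x_a$. Thus every plan in $\mathcal Q$ satisfies

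$$g\le B. \tag{11}$$

**Lemma 7.** *For $\eta\ge0$, the function $g-\eta B$ attains its maximum on $\mathcal Q$. If a maximizer satisfies*

$$\eta B\ge\beta c\,(\eta+\kappa), \tag{12}$$

*then it is a PI, revenue-neutral equilibrium of a scheme that charges nothing on constant links.*

**Proof.** The vectors $(y,V)$ generated by all assignments form a compact convex set. Substitute $b_a=1-y_{a0}/\bar x_a$. Then $\mathcal Q$ is described by the constraints

$$\beta\bar x_a\le y_{a0}\le(1-\beta)\bar x_a,\qquad a\in A'.$$

On this set $C+\eta B$ is a continuously differentiable function of $(y,V)$. A minimizer exists, and it also minimizes the linearization at that point.

The plan above with $\alpha=1/2$ satisfies the constraints strictly, so Slater's condition holds. There are therefore multipliers $\theta_a$ such that the minimizer minimizes the linearization plus $\sum\theta_ay_{a0}$ over all assignments. Moreover $\theta_a\le0$ unless the upper constraint binds, that is, unless $b_a=\beta$.

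The coefficient of $V_{aj}$ in this linear function is the lane's time. Take the coefficient of $y_{aj}$ as its charge. Minimality then says exactly that the plan is an equilibrium. Managed lanes and undivided links carry their marginal-cost tolls. With $q_a=\tau_{a1}z_{a1}$, the status-quo lane is charged $q_a^0/\bar x_a$, where

$$q_a^0=q_a-\eta c_a+\theta_a\bar x_a .$$

Link $a\in A'$ raises revenue $\Pi_a=b_aq_a+(1-b_a)q_a^0$. All other links raise nonnegative revenue.

If $b_a>\beta$, then $q_a-q_a^0\ge\eta c_a$. The status-quo lane costs at most $v\bar t_a+Q_a/\bar x_a$, where $Q_a=\Pi_a-\eta b_ac_a$.

If $b_a=\beta$, average the costs of the status-quo and managed lanes with weights $1-\beta$ and $\beta$, and apply (9) to the latter. The cheaper lane costs at most $v\bar t_a+Q_a/\bar x_a$, where now $Q_a=\Pi_a+\beta\kappa c_a$.

Set $Q_a=0$ outside $A'$. The refunds of Lemma 4 then make the scheme PI. They leave a surplus of at least

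$$\eta\sum_{a:\,b_a>\beta}b_ac_a-\beta\kappa c\ \ge\ \eta(B-\beta c)-\beta\kappa c,$$

which is nonnegative by (12). Divide the surplus equally among all travelers. □

It remains to choose $\eta$. Let $F(\eta)=\max_{\mathcal Q}(g-\eta B)$, let $n=\lceil\log_2(1/\beta)\rceil$, and let $\eta_i=2^i\beta$. Then $1\le\eta_n<2$. Fix a maximizer for each $\eta_i$. By (10) with $\alpha=\beta$,

$$F(\eta_0)\ge(1-\beta)g^*-\beta c\ge g^*-2\beta c .$$

If the maximizer at $\eta_i$ violates (12), evaluating the same plan at $\eta_{i+1}=2\eta_i$ gives

$$F(\eta_{i+1})\ge F(\eta_i)-\beta c\,(\eta_i+\kappa).$$

Let $i$ be the first index below $n$ at which (12) holds, and let $i=n$ if there is none. Since $\sum_{k<n}\eta_k<2$,

$$F(\eta_i)\ge g^*-\beta c\,(4+n\kappa).$$

If $i<n$, Lemma 7 supplies a scheme with gain at least $F(\eta_i)$. If $i=n$, then $F(\eta_n)\le0$ by (11), so leaving the network unpriced has gain at least $F(\eta_n)$. Using $c\le\gamma\bar C$ and Lemmas 1 and 5, we obtain the following.

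**Theorem 4.** *Suppose travel times are polynomials of degree at most $p$ with nonnegative coefficients, VOTs differ by a factor of at most $\gamma$, and $0<\beta<1/2$. There is a PI, revenue-neutral scheme with at most two lanes per link, each of share at least $\beta$, whose system cost satisfies*

$$C\le C_1+\beta\gamma\big(4+\kappa\lceil\log_2(1/\beta)\rceil\big)\bar C .$$

*If the OD graph is a forest, it can be taken to be a TSS.*

The constant does not depend on the size of the network. Here a status-quo lane may be subsidized even before Lemma 5 is applied, so this theorem relies on routes being simple paths.

### 5.3 Widely dispersed values of time

The dependence on $\gamma$ in Theorem 4 cannot be removed, even by instruments more general than tolls.

A *mechanism* chooses a possibly random plan and payments, using travelers' OD pairs and reported VOTs. Let $T_w(v)$ and $m_w(v)$ be the expected time and payment of a traveler with VOT $v$. We call the mechanism *acceptable* if its expected revenue is nonnegative and, for all $v,v'$ in the support of $\nu_w$,

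$$vT_w(v)+m_w(v)\le\min\{\,vT_w(v')+m_w(v'),\ v\bar T_w\,\}. \tag{13}$$

Thus nobody gains by misreporting, and nobody loses in expectation. This covers route-specific prices, menus and rationing by lottery.

Take the three-node network with $t_{12}(x)=x$ and $\ell=2$. Fix $\beta\in(0,1]$ and $0<\varepsilon\le\beta/2$. Pair $(1,3)$ has mass $1-\varepsilon$ and VOT 1. Pair $(1,2)$ has mass $\varepsilon$ and the equal-revenue distribution of auction theory:

$$\Pr(v\ge s)=1/s\quad(1\le s\le H),\qquad \Pr(v>H)=0 .$$

Choose $H$ so that the mean $1+\ln H$ equals $\varepsilon^{-2}$. Both NTE times are 1. Sending pair $(1,3)$ to the bypass shows that $C_1\le3$.

Consider an acceptable mechanism whose lanes all have share at least $\beta$. For pair $(1,2)$, write $S(v)=1-T(v)$ for the time saved and $h(v)=vS(v)-m(v)\ge0$ for the gain. By the standard consequence of (13) (Myerson, 1981), $S$ is nondecreasing and $h(v)=h(1)+\int_1^vS$. We claim that $S(H)\le\varepsilon/\beta$, and may assume $S(H)>0$.

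The distribution has density $v^{-2}$ and an atom of size $1/H$ at $H$. The mean payment in this pair is therefore

$$\mathbb E\,m=\Big(\int_1^H\frac{S(v)}v\,dv+S(H)\Big)-\Big(h(1)+\int_1^H\frac{S(v)}v\,dv\Big)=S(H)-h(1).$$

Since $S$ is nondecreasing and $h\ge0$, we have $h(1)\ge\int_1^H\max(-S,0)\,dv\ge-\mathbb E\,S$. Hence $\mathbb E(m-S)\le S(H)$. For pair $(1,3)$, the payment is at most the time saved. Summing over all travelers and using nonnegative revenue, expected total travel time is at most $1+\varepsilon S(H)$.

On the other hand, a plan with road lanes $(b_j,z_j)$ has total travel time

$$\sum_jb_jz_j^2+2\Big(1-\sum_jb_jz_j\Big)=1+\sum_jb_j(1-z_j)^2\ \ge\ 1+\beta\max_j(1-z_j)^2 .$$

The expectation of $\max_j|1-z_j|$ is at least $S(H)$. By Jensen's inequality, expected total time is at least $1+\beta S(H)^2$. This proves the claim.

Every traveler of pair $(1,2)$ thus has expected time at least $1/2$. The expected system cost is at least $1/(2\varepsilon)$, and letting $\varepsilon\to0$ gives the following.

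**Theorem 5.** *For every $\beta\in(0,1]$ and every $\Lambda$, there is a single-origin instance with three nodes and affine travel times in which every acceptable mechanism with lane shares at least $\beta$ has expected system cost above $\Lambda C_1$. The VOT range of the instance depends on $\beta$ and $\Lambda$.*

The case $\beta=1$ is the ordinary undivided network. On the same instances, Theorem 2 achieves cost at most $C_1$ with posted prices on two lanes.

## 6. The case of income effects

The refund rule does not require disutility to be linear. Suppose there are finitely many classes $k$, each with an OD pair $w(k)$, a mass $n_k>0$ and a continuous disutility $U_k(T,m)$. Assume that $U_k$ is nondecreasing in $T$, strictly increasing in $m$, and tends to $\pm\infty$ as $m\to\pm\infty$. PI now means that class $k$ has disutility at most $U_k(\bar T_{w(k)},0)$.

For each congestible link, the planner posts a finite set $Z_a$ of positive loads, containing $\bar x_a$ if $\bar x_a>0$. There is one potential lane for each posted load. In this section only, shares may sum to less than one, with the remainder closed.

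Let $s_a(R)=1/z$ if route $R$ uses the lane of load $z$ on link $a$, and $s_a(R)=0$ if it avoids $a$. Each route has a fixed time $T(R)$. For prices $q\ge0$ on the congestible links and route flows $f$, define net payments and excess demands for space by

$$m_{kR}(q)=q\cdot\big(s(R)-\omega_{w(k)}\big),\qquad e_a(f)=\sum_{k,R}f_{kR}\,s_a(R)-1 .$$

Total net payments equal $q\cdot e(f)$. By Lemma 4, at any $q$ each class has a route with time $\bar T_{w(k)}$ and net payment at most zero. Best routes are therefore always PI.

**Lemma 8.** *There are $q\ge0$ and a demand-feasible flow $f$ using only best routes at $q$, such that $e(f)\le0$ and $q\cdot e(f)=0$.*

**Proof.** Choose $M>0$ with $U_k(0,M)>U_k(\bar T_{w(k)},0)$ for all $k$. A best route always has net payment below $M$.

For each integer $i\ge1$, restrict prices to $\{q\ge0:\sum q_a\le i\}$. Map $(q,f)$ to the pairs $(q',f')$ in which $q'$ maximizes $q'\cdot e(f)$ and $f'$ uses only best routes at $q$. This correspondence on a compact convex set has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(q^i,f^i)$. It satisfies

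$$0\le i\max\{0,\max_ae_a(f^i)\}=q^i\cdot e(f^i)\le MD, \tag{14}$$

and $q_a^i>0$ implies $e_a(f^i)\ge0$.

Pass to a subsequence on which $f^i\to f$, the support $I$ of $q^i$ is constant, and the support $J$ of $f^i$ is constant. Then $e(f)\le0$, with equality on $I$.

The prices $q^i$ may diverge, so we pass to the limit in the payments. Total payments are nonnegative by (14), and each payment made is below $M$. The payment on the most heavily used route of each class is thus bounded below, uniformly in $i$. Each class's optimal disutility is then bounded below, and hence so is every $m_{kR}(q^i)$. Along a further subsequence, the numbers $\min\{m_{kR}(q^i),M\}$ converge to limits $m^*_{kR}$.

Consider the set of vectors $m$ for which some $q\ge0$, vanishing outside $I$, has $m_{kR}(q)\ge m_{kR}$ for all $(k,R)$, with equality on $J$. This set is a projection of a polyhedron, so it is closed. It contains the truncated payment vectors, so it contains $m^*$. Let $q$ be a corresponding price vector. Then $q\cdot e(f)=0$.

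By the choice of $M$, the routes in $J$ remain best after truncation. By continuity they are best at payments $m^*$. They are then best at $m(q)$, which only raises payments outside $J$. Finally, $f$ is supported in $J$. □

Give each used lane the share equal to its flow divided by its posted load, and close the other lanes. By Lemma 8 these shares fit on every link. The flow is a PI, revenue-neutral equilibrium under tolls $q_a/z$ and refunds $q\cdot\omega_w$.

Now take any other plan $f'$ with the posted loads, and any personalized payments. If a class-$k$ traveler on route $R$ is no worse off than in the equilibrium, that traveler pays at most $m_{kR}(q)$. The inequality is strict for a traveler who is better off. If nobody is worse off and a positive mass is better off, total payments are below $q\cdot e(f')\le0$. This proves our last result.

**Theorem 6.** *Consider finitely many classes with disutilities as above, and finite sets of posted loads containing the positive NTE loads. Allow unused capacity to be closed. Then some scheme with lane tolls and class-independent OD refunds has a PI, revenue-neutral equilibrium. No plan with the posted loads Pareto-dominates it without a deficit, even with personalized payments. If the OD graph is a forest, the scheme can be taken to be a TSS.*

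For any feasible target link flow $x^*$, taking $Z_a=\{\bar x_a,x_a^*\}\setminus\{0\}$ uses at most two lanes per link. No undivided plan with flows $x^*$ then dominates the outcome without a deficit. The posted loads and the endowments (6) require no information about preferences, which enter only through the clearing prices.

## 7. Conclusions

With fixed demand and freely divisible capacity, unobserved VOT need not cost any efficiency relative to the classical system optimum. One lane per link, kept at the no-toll travel time, allows that optimum to be matched with no losers and a balanced budget. The scheme is anonymous on single-origin and single-destination networks, and needs only OD refunds elsewhere. Without division, or without refunds when there are two origins, the loss can be unbounded.

Three directions remain open.

1. *Elastic demand and existing monetary costs.* Our refunds work because the untolled choice does not depend on VOT. Fares, fuel costs and the option not to travel break this property.

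2. *Fixed physical lanes.* Theorem 4 bounds shares from below but still lets the planner adjust them. We have not treated shares restricted to a grid or capacity lost through separation. We also do not know whether its logarithmic factor is needed.

3. *Undivided links with nonlinear delays.* For $p>1$, Theorem 3 is exact for the lowest VOT. The best factor that can be guaranteed to all travelers at once is still to be determined.
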